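# Separately Piecewise Linear Values of Zero-Sum Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

*Abstract:* The value of a finite zero-sum game with independent private types is concave-convex and piecewise bilinear. We ask how much of this follows from its sections alone. Let $f$ be a concave-convex function on a product of two simplexes, all of whose sections are piecewise linear. We prove that $f$ is the value of a finite game if and only if the number of pieces is bounded on one of the two families of sections. Without a bound, $f$ is still locally piecewise bilinear outside a closed set covered by countably many products of hyperplanes. With two types for each player, the sets that occur are exactly the countable compact sets. With bounds $m$ and $n$ on the two families, the largest number of bilinear pieces over all finite type sets is finite, and it is asymptotic to $(n/m)^m$ when $m$ is fixed and $n\to\infty$.

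## 1. Introduction

A finite game is given by finite sets $R,S$ of types, finite sets $I,J$ of actions, and payoffs $a^{rs}_{ij}$. The types $r$ and $s$ are drawn independently according to $p\in P$ and $q\in Q$, where $P$ and $Q$ are the simplexes of probabilities on $R$ and $S$. Each player learns his own type. Player 1, who maximizes, then chooses $i$, and player 2 chooses $j$. We write $V(p,q)$ for the value.

*Ponssard/Sorin* [1980] proved that $V$ is concave in $p$, convex in $q$ and *piecewise bilinear*. The last property means that $P$ and $Q$ can be cut into finitely many polytopes $C_k$ and $D_l$ so that $V$ is bilinear on every $C_k\times D_l$. They remark that this is stronger than piecewise linearity of all the sections $V(\cdot,q)$ and $V(p,\cdot)$. The function $|x-y|$ on the unit square shows the difference: each section has at most two pieces, but the break point moves with the other variable.

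That function is not concave-convex, however, so it cannot be a value. Our question is whether the difference persists among concave-convex functions. It matters for games with infinitely many actions, and for limits of repeated games [*Mertens/Zamir*, 1971–1972], where the value is concave-convex but is not given by a finite linear program.

For a concave-convex function with piecewise linear sections, the answer has three parts.

1. The function is piecewise bilinear, and is the value of a finite game, as soon as the sections in one of the two variables have a bounded number of pieces (Theorem 1).
2. Without a bound this can fail, but only on a closed set of codimension at least two. With two types on each side, the possible exceptional sets are exactly the countable compact sets (Theorem 2).
3. Bounds $m$ and $n$ on the sections limit the number of bilinear pieces, independently of the numbers of types and actions. For fixed $m$, the best limit is asymptotic to $(n/m)^m$ (Theorem 3).

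The product shape of the regions of bilinearity is well known in parametric linear programming [*Ghaffari-Hadigheh/Ghaffari-Hadigheh/Terlaky*, 2008]. There a finite program is assumed, whereas here its existence is the conclusion. The statements are modelled on the theory of separately analytic functions, in particular on the description of their singular sets by *Saint Raymond* [1990]. *De Meyer/Lehrer/Rosenberg* [2010] realize general value-of-information functions by games. The last step of Theorem 1 is an elementary finite construction in that spirit.

The counting uses the set-pair method of *Bollobás* [1965], which *Tuza* [1985] applied to the size of ground sets. Our set systems are close to the 1-cross intersecting systems of *Füredi/Gyárfás/Király* [2019], who settled the case where the sets on one side have two elements. Their product construction is the combinatorial pattern behind our lower bound. *King/Magnan/Palmer* [2026] show that, when both sides have the same size, such systems are exponentially smaller than Bollobás's bound. A related count for partitions into boxes is due to *Tóth* [2008].

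Section 2 attaches a canonical family of cells to the function, and section 3 proves the theorems. Section 4 applies them to games with infinite action sets and to convex bodies. Section 5 gives an explicit example.

## 2. The Cells of a Concave-Convex Function

In this section $P$ and $Q$ may be arbitrary polytopes. Interiors and boundaries are taken in their affine hulls, and "bilinear" means affine in each variable.

*Definition:* A function $f:P\times Q\to\mathbf R$ is *separately polyhedral* if every $f(\cdot,q)$ is a minimum, and every $f(p,\cdot)$ a maximum, of finitely many affine functions. The *pieces* of a section are the maximal full-dimensional polytopes on which it is affine. We write $m(q)$ for the number of pieces of $f(\cdot,q)$, and $n(p)$ for that of $f(p,\cdot)$.

Fix such an $f$. It is continuous in each variable separately, and no other regularity is assumed.

*Lemma 1:* Every nonempty open subset of $P\times Q$ contains a nonempty open set on which $f$ is bilinear.

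*Proof:* Start from a product of open balls $U\times W$, and let $U_1,U_2,\dots$ be a countable base of balls in $U$. The sets
$$\{q\in W: f(\cdot,q)\text{ is affine on }U_k\}$$
are closed in $W$ and cover it. By Baire's theorem one of them contains a ball $W'$. Repeat the argument inside $U_k\times W'$ with the variables exchanged. This gives a product of balls on which $f$ is affine in each variable. ∎

For a bilinear function $b$, consider the set of interior points of $P\times Q$ near which $f=b$. If this set is nonempty we call it a *cell*, and we write $b_c$ for the function belonging to the cell $c$. The cells are open and disjoint, so there are at most countably many. By Lemma 1 their union is dense.

*Lemma 2:* Every cell $c$ is a product $P_c\times Q_c$ of open convex sets. One has $f=b_c$ on its closure, and
$$f\le b_c\ \text{ on } P\times Q_c,\qquad f\ge b_c\ \text{ on } P_c\times Q. \tag{1}$$

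*Proof:* Let $P_c$ and $Q_c$ be the projections of $c$. For $q\in Q_c$, the concave function $f(\cdot,q)$ agrees with $b_c(\cdot,q)$ on an open set, so it lies below $b_c(\cdot,q)$ everywhere. The second inequality of (1) is symmetric. The two together give $f=b_c$ on the open set $P_c\times Q_c$, which is therefore $c$.

By concavity and (1), $f=b_c$ also on the open set $(\operatorname{conv}P_c)\times Q_c$. Hence $P_c$ is convex, and so is $Q_c$ by symmetry. The equality extends to the closure, one variable at a time. ∎

Let us now record which cells a section passes through:
$$A(p)=\{c:p\in P_c\},\qquad B(q)=\{c:q\in Q_c\}.$$
Call $q$ *ordinary* if it lies neither on the boundary of $Q$ nor on the boundary of any $Q_c$, and similarly for $p$. Boundaries of convex sets are nowhere dense, so the ordinary points are dense.

*Lemma 3:* The following statements hold, together with their symmetric versions.

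(i) $|B(q)|\le m(q)$ for every $q$.

(ii) If $q$ is ordinary, the pieces of $f(\cdot,q)$ are the closures of the $P_c$, $c\in B(q)$.

(iii) Every $P_c$ is the interior of a polytope.

(iv) If $p$ and $q$ are ordinary, then $|A(p)\cap B(q)|=1$.

*Proof:* (i) For $c\in B(q)$, the affine function $b_c(\cdot,q)$ is that of a piece of $f(\cdot,q)$. Suppose that $c,d\in B(q)$ give the same function, and let $p\in P_c$. By (1), the affine function $b_d(p,\cdot)-b_c(p,\cdot)$ is nonnegative on $Q_c\cap Q_d$. It vanishes at the interior point $q$, hence identically. Since $P_c$ is open, $b_c=b_d$ and $c=d$.

(ii) For each ball $W$ of a countable base of the interior of $Q$, the set $\bigcup\{P_c:Q_c\cap W\ne\emptyset\}$ is open and dense in $P$. The intersection $P_0$ of these sets is dense. For $p\in P_0$, the sets $Q_c$, $c\in A(p)$, have dense union. They are finite in number by (i), so their closures cover $Q$. The ordinary point $q$ therefore belongs to one of them.

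It follows that the sets $P_c$, $c\in B(q)$, cover $P_0$, and so their closures cover $P$. By the proof of (i) these closures lie in distinct pieces of $f(\cdot,q)$. Hence they are the pieces.

(iii) Apply (ii) to an ordinary point of $Q_c$.

(iv) By (ii), $p$ lies in the closure of some $P_c$ with $c\in B(q)$. Being ordinary, it lies in $P_c$. There is only one such $c$, since cells are disjoint. ∎

## 3. Three Theorems

### 3.1 Values of Finite Games

By the theorem of Ponssard and Sorin, the value of a finite game is separately polyhedral. The next result therefore characterizes these values.

*Theorem 1:* For a separately polyhedral function $f$ on a product of simplexes $P\times Q$, the following are equivalent.

(a) $f$ is the value of a finite game.

(b) $f$ is piecewise bilinear.

(c) $m(q)$ is bounded on $Q$.

(d) $n(p)$ is bounded on $P$.

Conditions (b), (c) and (d) are equivalent for arbitrary polytopes $P$ and $Q$.

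*Proof:* That (a) implies (b) is the theorem just quoted, and (b) clearly implies (c) and (d). By symmetry two implications remain.

*(c) implies (b).* We first show, by a form of the sunflower argument of *Erdős/Rado* [1960], that there are finitely many cells. Otherwise the sets $B(q)$ with $q$ ordinary form an infinite family of sets of bounded size. Choose a set $K$, possibly empty, which is maximal among those contained in infinitely many members of this family. Let $\mathcal B$ be the infinite family of members strictly containing $K$. By maximality, a cell outside $K$ belongs to only finitely many members of $\mathcal B$.

Take $B\in\mathcal B$, a cell $c\in B\setminus K$, and an ordinary $p\in P_c$. By Lemma 3(iv), $A(p)\cap B=\{c\}$, so $A(p)$ misses $K$. Since $A(p)$ is finite, it meets only finitely many members of $\mathcal B$. This contradicts Lemma 3(iv).

Now cut $P$ along the facet hyperplanes of all the $P_c$, and $Q$ along those of all the $Q_c$. The interior of a product of two of the resulting polytopes meets some cell, and is then contained in it. Lemma 2 gives (b).

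*(b) implies (a).* Let $E$ be the set of vertices of the polytopes $C_k$. For $\pi\in E$ write
$$f(\pi,q)=\max_{v\in K_\pi}v\cdot q,$$
with $K_\pi\subset\mathbf R^S$ finite. Since $f$ is Lipschitz, there is $L>0$ such that
$$f(\pi,q)-L\max_r(\pi^r-p^r)\le f(p,q)\qquad\text{for all }\pi,p,q. \tag{2}$$
Let $I=\{(\pi,v):\pi\in E,\ v\in K_\pi\}$, and let $J$ be the set of maps from $I$ to $R$. For $i=(\pi,v)$ put
$$a^{rs}_{ij}=v^s+L\big(\mathbf 1_{\{j(i)=r\}}-\pi^{j(i)}\big).$$
Thus player 1 announces a posterior, and player 2 may bet against it.

A strategy of player 1 amounts to a splitting $p=\sum_i\lambda_ip_i$, where $\lambda_i$ is the probability of $i=(\pi_i,v_i)$ and $p_i$ is the posterior given $i$. It guarantees exactly
$$\sum_i\lambda_i\Big(v_i\cdot q-L\max_r(\pi_i^r-p_i^r)\Big).$$
By (2) and concavity this is at most $\sum_i\lambda_if(p_i,q)\le f(p,q)$. To obtain equality, split $p$ among the vertices $\pi$ of a polytope $C_k$ containing it. At each of them announce $\pi$ together with a $v\in K_\pi$ that maximizes $v\cdot q$. ∎

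### 3.2 The Singular Set

*Definition:* A point of $P\times Q$ is *singular* for $f$ if it has no neighbourhood in $P\times Q$ which is a product of polytopes and on which $f$ is piecewise bilinear.

The singular set is closed. By compactness, it is empty exactly when $f$ is piecewise bilinear. When each player has two types we identify $P\times Q$ with $[0,1]^2$.

*Theorem 2:* (i) The singular set of a separately polyhedral function is covered by countably many sets $H\times H'$, where $H$ and $H'$ are hyperplanes in the affine hulls of $P$ and $Q$.

(ii) A subset of $[0,1]^2$ is the singular set of a separately polyhedral function if and only if it is compact and at most countable. The function can be chosen to be a uniform limit of values of finite games.

*Proof:* (i) Let $q$ be ordinary, and let $D$ be a polytope which is a neighbourhood of $q$ and lies in all the $Q_c$, $c\in B(q)$. By Lemmas 2 and 3, $f$ is piecewise bilinear on $P\times D$. The same argument applies to an ordinary $p$. So neither coordinate of a singular point is ordinary. By Lemma 3(iii), the points which are not ordinary lie on countably many hyperplanes.

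(ii) Necessity follows from (i). For sufficiency we describe a construction which applies to any nonempty compact $Z\subset[0,1]^2$.

*Notation.* Choose finite sets $\{0,1\}=T_0\subset T_1\subset\cdots\subset[0,1]$ such that $T_{k+1}$ contains the midpoints of consecutive points of $T_k$. A *$k$-interval* is a closed interval between consecutive points of $T_k$. A *$k$-box* is a product of two $k$-intervals which meets $Z$. We write $U^\circ$ for the interior of $U$.

For a $k$-interval $U=[\alpha,\beta]$, let $\varphi_U$ vanish outside $U$ and interpolate $(t-\alpha)(\beta-t)$ linearly at the points of $T_{k+1}\cap U$. This function is positive on $U^\circ$. Its slope drops at the points of $T_{k+1}\cap U^\circ$ and rises at $\alpha$ and $\beta$.

For a function $g$ with piecewise linear sections, let $\kappa_g(x,y)$ be the drop in slope of $g(\cdot,y)$ at $x\in(0,1)$. Let $\lambda_g(x,y)$ be the rise in slope of $g(x,\cdot)$ at $y\in(0,1)$. Then $g$ is concave-convex exactly when $\kappa_g\ge0$ and $\lambda_g\ge0$.

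*One perturbation.* Let $g$ be concave-convex and piecewise bilinear, and let $h=\pm\varphi_U(x)\varphi_W(y)$. Suppose that $\kappa_g>0$ wherever $\kappa_h<0$, and that $\lambda_g>0$ wherever $\lambda_h<0$. We claim that for small $\varepsilon>0$, the function $g+\varepsilon h$ is concave-convex, with $\kappa>0$ wherever $\kappa_g>0$ or $\kappa_h>0$, and likewise for $\lambda$.

Indeed, $\kappa_h$ is negative only on finitely many segments $\{x\}\times W^\circ$, and there it is a multiple of $\varphi_W$. On each of these segments $\kappa_g(x,\cdot)$ is positive, and it is continuous and piecewise linear on $W$. It therefore dominates a positive multiple of $\varphi_W$. The argument for $\lambda$ is the same.

*The sequence.* We build concave-convex piecewise bilinear functions $g_k$ such that, for every $k$-box $U\times W$,
$$\kappa_{g_k}>0\ \text{ on }(T_{k+1}\cap U)\times W^\circ,\qquad \lambda_{g_k}>0\ \text{ on }U^\circ\times(T_{k+1}\cap W). \tag{3}$$
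Points on the boundary of the square are disregarded here. Start with $g_0=\varphi_{[0,1]}(x)-\varphi_{[0,1]}(y)$.

Given $g_k$, treat the $(k+1)$-boxes $U\times W$ one after another. Each lies in a $k$-box $U'\times W'$. Make two perturbations.

- Add a small multiple of $\varphi_U(x)\varphi_{W'}(y)$. Its $\kappa$ is negative on $\partial U\times W'^\circ$, and its $\lambda$ on $U^\circ\times(T_{k+1}\cap W'^\circ)$. Both sets are covered by (3) for $U'\times W'$. We gain $\kappa>0$ on $(T_{k+2}\cap U^\circ)\times W'^\circ$.
- Subtract a small multiple of $\varphi_U(x)\varphi_W(y)$. This perturbation has negative $\kappa$ on $(T_{k+2}\cap U^\circ)\times W^\circ$, which has just been covered. It has negative $\lambda$ on $U^\circ\times\partial W$, which is covered by (3). We gain $\lambda>0$ on $U^\circ\times(T_{k+2}\cap W^\circ)$.

The result $g_{k+1}$ satisfies (3) at level $k+1$. The difference $g_{k+1}-g_k$ vanishes outside the interiors of the $k$-boxes, and we may take it smaller than $2^{-k}$ in absolute value.

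*The limit.* Let $Z$ now be countable, and choose the $T_k$ so that their union contains both projections of $Z$. A horizontal or vertical line either has its fixed coordinate in some $T_k$ or lies at positive distance from $Z$. In both cases it meets the interior of no $k$-box once $k$ is large. So every section of $f=\lim g_k$ is a section of $g_k$ for all large $k$, and $f$ is separately polyhedral. Each $g_k$ is the value of a finite game by Theorem 1.

Near a point outside $Z$, the function $f$ coincides with some $g_k$, so the point is not singular. A point $z\in Z$ lies in a $k$-box $U_k\times W_k$ for every $k$. If $x_k$ is the midpoint of $U_k$, then $\kappa_f>0$ on $\{x_k\}\times W_k^\circ$. These segments lie on distinct vertical lines and converge to $z$. Hence $z$ is singular. ∎

*Remark:* Codimension two is attained whenever $|R|,|S|\ge2$. Take $f$ with $Z=\{(\frac12,\frac12)\}$ and consider $f(p^1,q^1)$. We do not attempt a full description of the singular sets when a player has more than two types.

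### 3.3 The Number of Cells

Let $N(m,n)$ be the supremum of the number of cells of $V$, over all finite games in which $m(q)\le m$ and $n(p)\le n$ for all $p,q$. The sets $R,S,I,J$ are unrestricted.

*Theorem 3:* For all $m,n\ge1$,
$$\left\lceil \frac nm\right\rceil^m\le N(m,n)\le\frac{(m+n-1)!}{(m-1)!\,(n-1)!}.$$
For fixed $m$ and $n\to\infty$,
$$N(m,n)=(1+o(1))\,(n/m)^m.$$

The upper bounds use only Lemma 3. Define an *$(m,n)$-system* to be a finite family of *rows* and a finite family of *columns*, with the following properties. Rows are sets of size at most $n$, columns are sets of size at most $m$, and every row meets every column in exactly one element. The *cells* of the system are the elements lying both in some row and in some column.

Let $F(m,n)$ be the supremum of the number of cells, so that $F(0,n)=0$. Taking the sets $A(p)$ and $B(q)$ at ordinary points shows that $N(m,n)\le F(m,n)$.

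Let $X$ be a subset of a column. The *link* of $X$ is the $(m-|X|,n)$-system whose columns are the sets $B\setminus X$ with $B\supset X$, and whose rows are the rows disjoint from $X$. If $B\supset X$, every cell $c\in B\setminus X$ is a cell of the link, because a row through $c$ meets $B$ nowhere else.

*Lemma 4:* $F(m,n)\le (m+n-1)!/\big((m-1)!\,(n-1)!\big)$. In particular $F(m,n)=O(n^m)$ for fixed $m$.

*Proof:* We use the permutation argument of *Katona* [1974]. For each cell $c$ choose a row $A_c$ and a column $B_c$ through it. Order all elements at random. Let $E_c$ be the event that $c$ is the last element of $A_c$ and the first of $B_c$. Its probability is at least $(m-1)!\,(n-1)!/(m+n-1)!$.

If $E_c$ and $E_d$ both occur, the common element of $A_c$ and $B_d$ shows that $d\le c$ in the order. By symmetry $c\le d$. So the events are disjoint. ∎

The next lemma says that any two rows meet almost all the relevant columns in the same element.

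*Lemma 5:* Let $G(m,n)$ be the largest possible number of cells lying in a column disjoint from $A\cap A'$, where $A,A'$ are two rows of an $(m,n)$-system. Then $G(m,n)=o(n^m)$ for fixed $m\ge1$.

*Proof:* Clearly $G(1,n)=0$. Let $m\ge2$, and put $F'=F(m-2,n)$ and $G'=G(m-1,n)$. At most $2n$ of the cells in question lie in $A\cup A'$. Let $t$ be the number of the others.

For each such cell $c$, choose a column $B_c\ni c$ disjoint from $A\cap A'$. It meets $A$ in some $w\notin A'$, and $A'$ in some $u\notin A$. Let $\mu_{wu}$ be the number of cells giving the pair $(w,u)$. The matrix $\mu$ has at most $n$ rows and $n$ columns, and its entries sum to $t$. The link of $\{w,u\}$ shows that $\mu_{wu}\le F'$.

Fix $(w,u)$ with $\mu_{wu}>0$, and let $A''$ be a row through one of the cells that it counts. Then $A''$ contains neither $w$ nor $u$, so $A'$ and $A''$ are rows of the link of $\{w\}$. If $u'\notin A''$, the cells counted by $\mu_{wu'}$ lie in columns of this link which are disjoint from $A'\cap A''$. This and the symmetric argument give
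$$\sum_{u'\notin A''}\mu_{wu'}\le G',\qquad \sum_{w'\notin A''}\mu_{w'u}\le G'.$$
If $w'$ and $u'$ both belong to $A''$, then $\mu_{w'u'}=0$, since no column meets $A''$ twice. Therefore
$$\sum_{w',u'}\mu_{wu'}\,\mu_{w'u}\,\mu_{w'u'}\le 2nF'^2G'.$$

Multiply by $\mu_{wu}$ and sum over $(w,u)$. The largest singular value of $\mu$ is at least $t/n$, so
$$(t/n)^4\le\operatorname{tr}\big((\mu\mu^{\mathsf T})^2\big)\le 2nF'^2G'\,t.$$
By Lemma 4 and induction, $t^3\le2n^5F'^2G'=o(n^{3m})$. ∎

*Proof of Theorem 3: upper bounds.* Lemma 4 gives the first bound. We prove $F(m,n)\le(1+o(1))(n/m)^m$ by induction on $m$. The case $m=1$ is contained in Lemma 4.

Let $m\ge2$ and $\delta>0$, and fix a row $A_0$ of an $(m,n)$-system. For each cell $c\notin A_0$ choose a column through $c$, and place $c$ in the class $\Gamma_v$, where $v$ is the element in which this column meets $A_0$. Call $v$ *large* if $|\Gamma_v|\ge\delta n^{m-1}$, and let $k$ be the number of large elements.

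If a row $A$ omits $v$, all the cells of $\Gamma_v$ lie in columns disjoint from $A\cap A_0$. By Lemma 5, each row therefore omits at most
$$\sigma=\left\lfloor \frac{G(m,n)}{\delta n^{m-1}}\right\rfloor=o(n)$$
large elements.

Now take a large $v$. The columns of the link of $\{v\}$ contain no element of $A_0$, so we may delete these elements from its rows. What remains is an $(m-1,\,n-k+\sigma)$-system whose cells include $\Gamma_v$. By induction, the total number of cells is at most
$$n+\delta n^m+k\Big(\frac{n-k+\sigma}{m-1}\Big)^{m-1}+o(n^m)\ \le\ \Big(\frac{n+\sigma}{m}\Big)^m+\delta n^m+o(n^m),$$
where we used the inequality between arithmetic and geometric means. The error terms are uniform over systems, and $\delta$ is arbitrary.

*Lower bound.* Put $k=\lceil n/m\rceil$. We may assume $k\ge2$. Player 2 has two types, so $Q=[0,1]$. For each $j$, divide $[0,1]$ into $k^j$ equal *intervals of level $j$*. Let $h_j$ interpolate $y^2$ linearly at their endpoints. The function $h_j-h_{j+1}$ is nonnegative and vanishes at these endpoints.

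Let $R$ be the set of intervals of level $m-1$. For an interval $u$ of level at most $m-1$, let $p(u)$ be the total probability of the types contained in $u$. Define
$$f(p,y)=h_1(y)-\sum_{j=1}^{m-1}\ \sum_{u\text{ of level }j}\big(2p(u)-1\big)^+\,(h_j-h_{j+1})(y)\,\mathbf 1_u(y).$$

For fixed $y$, only a chain $u_1\supset\dots\supset u_{m-1}$ of intervals containing $y$ contributes. Since $p(u_j)$ is nonincreasing in $j$,
$$f(p,y)=\min_{0\le i\le m-1}\Big[h_1(y)-\sum_{j\le i}\big(2p(u_j)-1\big)(h_j-h_{j+1})(y)\Big].$$
So $f(\cdot,y)$ is concave, with at most $m$ pieces.

For fixed $p$, the intervals of positive level with $p(u)>\frac12$ form a chain $u_1\supset\dots\supset u_i$, where $0\le i\le m-1$. Put $t_j=2p(u_j)-1$, and also $t_0=1$ and $t_{i+1}=0$. These numbers are nonincreasing. Let $H_j$ interpolate $y^2$ on the partition obtained from level 1 by dividing each of $u_1,\dots,u_j$ into $k$ equal parts. Then
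$$f(p,\cdot)=\sum_{j=0}^{i}(t_j-t_{j+1})H_j .$$
So $f(p,\cdot)$ is convex, with at most $k+(m-1)(k-1)\le n$ pieces. By Theorem 1, $f$ is the value of a finite game.

Finally, let $w$ be an interval of level $m$, contained in $r\in R$. The function $f$ is bilinear on $\{p^r>\frac12\}\times w$, so the interior of this set lies in a cell $c$. At the vertex $p^r=1$ the section is $H_{m-1}$, and $w$ is one of its pieces. By Lemma 2 this section is affine on $Q_c$, so $Q_c=w^\circ$. The $k^m$ intervals $w$ thus give distinct cells. ∎

*Remark:* The number of cells can be exponential in the number of pieces even with two types on each side. In the construction for Theorem 2, let $Z$ be the diagonal and let $T_k$ consist of the multiples of $2^{-k}$. A horizontal or vertical line meets the interior of at most three $j$-boxes, and each of them contributes at most five break points. So the sections of $g_k$ have at most $15k+2$ pieces, while (3) forces at least $2^{k+1}$ cells. We do not determine the exponential growth rate of $N(n,n)$.

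## 4. Applications

### 4.1 Optimal Strategies with Infinitely Many Actions

In a finite game, the optimal strategy of each player can be chosen piecewise constant in the distribution of his opponent's type [*Ponssard/Sorin*, 1980, section 4.1]. Theorem 1 yields a converse.

Keep $R$ and $S$ finite, but allow arbitrary measurable action sets with bounded measurable payoffs. Suppose that the game has a value for all $(p,q)$, and that:

- for each $q$, player 2 has a finite list of strategies containing an optimal one for every $p$;
- for each $p$, player 1 has a finite list of strategies containing an optimal one for every $q$;
- for one of the players, the lengths of the lists are bounded.

*Corollary 1:* Under these assumptions each player has a finite set of mixed actions such that, at every $(p,q)$, he has an optimal strategy in which all his types randomize over this set.

*Proof:* Given $q$, the amount guaranteed by a strategy of player 2 is affine in $p$. It is at least $V(p,q)$, with equality when the strategy is optimal. So $V(\cdot,q)$ is the minimum of the affine functions coming from the list. The same holds for player 1 with a maximum. By Theorem 1, $V$ is piecewise bilinear.

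Collect the mixed actions that occur in the lists of player 1 at the vertices of the $C_k$. Write $p=\sum\lambda_\pi\pi$, using the vertices of a polytope $C_k$ containing $p$. Let $x_\pi$ be a listed strategy which is optimal at $(\pi,q)$. If each type $r$ with $p^r>0$ plays $x_\pi^r$ with probability $\lambda_\pi\pi^r/p^r$, player 1 guarantees $\sum\lambda_\pi V(\pi,q)=V(p,q)$. The argument for player 2 is symmetric. ∎

### 4.2 Convex Bodies

*Klee* [1959] proved that a convex body of dimension at least three is a polytope if all its planar sections, or all its planar projections, are polygons. Given a bound on complexity, one family of parallel slices and one family of projections suffice.

*Corollary 2:* Let $K\subset\mathbf R^d\times\mathbf R^{d'}$ be a convex body. Suppose that all its nonempty slices $K_x=\{z:(x,z)\in K\}$ and all its projections $K^q=\{(x,q\cdot z):(x,z)\in K\}$ are polytopes. If the slices have a bounded number of vertices, or the projections a bounded number of facets, then $K$ is a polytope.

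*Proof:* Let $P$ be the projection of $K$ on $\mathbf R^d$, which is a polytope, and let $Q=[-1,1]^{d'}$. The function $f(x,q)=\max_{z\in K_x}q\cdot z$ is separately polyhedral and satisfies (c) or (d). By Theorem 1 it is piecewise bilinear.

Now $K$ is defined by $x\in P$ and the inequalities $q\cdot z\le f(x,q)$, $q\in Q$. It is enough to impose these at the vertices of the $D_l$. Each of them amounts to finitely many linear inequalities in $(x,z)$. ∎

In $\mathbf R^3$, the corollary involves only the horizontal sections and the projections along horizontal directions.

## 5. An Example

The bound in Theorem 1 cannot be dropped, and a single formula shows it. For $j\ge0$ let
$$\tau_j(t)=\big(\min(t,\,2^{-j}-t)\big)^+,$$
so that $0\le\tau_{j+1}\le\tau_j\le\frac12$ on $[0,1]$. On the unit square put
$$f(x,y)=\tau_0(x)+\sum_{j\ge0}4^{-j}\Big(\tfrac12\tau_{j+1}(x)-\tau_j(x)\Big)\tau_j(y).$$
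For each $t\in[0,1]$, only finitely many $\tau_j(t)$ are nonzero. Every section is therefore piecewise linear, with break points among the numbers $2^{-j-1}$.

To check concavity in $x$, write $f=\sum_j\alpha_j(y)\tau_j(x)$, where
$$\alpha_0=1-\tau_0,\qquad \alpha_j=4^{-j}(2\tau_{j-1}-\tau_j)\quad(j\ge1).$$
The slope of $\tau_j$ drops by 2 at $2^{-j-1}$ and rises by 1 at $2^{-j}$. Hence
$$\kappa_f(2^{-j-1},y)=2\alpha_j(y)-\alpha_{j+1}(y)\ \ge\ \tfrac32\,4^{-j}\tau_j(y).$$

To check convexity in $y$, write $f=\tau_0(x)-\sum_j\beta_j(x)\tau_j(y)$, where $\beta_j=4^{-j}(\tau_j-\frac12\tau_{j+1})$. Then
$$\lambda_f(x,2^{-j-1})=2\beta_j(x)-\beta_{j+1}(x)\ \ge\ \tfrac34\,4^{-j}\tau_j(x).$$

Thus $f$ is separately polyhedral. It has a break along each of the segments $\{2^{-j-1}\}\times(0,2^{-j})$, so it is not the value of any finite game. Its only singular point is the origin. The numbers of pieces $m(t)$ and $n(t)$ are finite for every $t$, and grow like $\log_2(1/t)$ as $t$ decreases to $0$.

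## References

*Bollobás, B.*: On Generalized Graphs. Acta Mathematica Academiae Scientiarum Hungaricae **16**, 1965, 447–452.

*De Meyer, B., E. Lehrer, and D. Rosenberg*: Evaluating Information in Zero-Sum Games with Incomplete Information on Both Sides. Mathematics of Operations Research **35**, 2010, 851–863.

*Erdős, P., and R. Rado*: Intersection Theorems for Systems of Sets. Journal of the London Mathematical Society **35**, 1960, 85–90.

*Füredi, Z., A. Gyárfás, and Z. Király*: Problems and Results on 1-Cross Intersecting Set Pair Systems. arXiv:1911.03067, 2019.

*Ghaffari-Hadigheh, A., H. Ghaffari-Hadigheh, and T. Terlaky*: Bi-Parametric Optimal Partition Invariancy Sensitivity Analysis in Linear Optimization. Central European Journal of Operations Research **16**, 2008, 215–238.

*Katona, G.O.H.*: Solution of a Problem of A. Ehrenfeucht and J. Mycielski. Journal of Combinatorial Theory A **17**, 1974, 265–266.

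*King, D., V. Magnan, and C. Palmer*: 1-Cross Intersecting Set Pair Systems Are Small. arXiv:2609.23891, 2026.

*Klee, V.*: Some Characterizations of Convex Polyhedra. Acta Mathematica **102**, 1959, 79–107.

*Mertens, J.-F., and S. Zamir*: The Value of Two-Person Zero-Sum Repeated Games with Lack of Information on Both Sides. International Journal of Game Theory **1**, 1971–1972, 39–64.

*Ponssard, J.-P., and S. Sorin*: The LP Formulation of Finite Zero-Sum Games with Incomplete Information. International Journal of Game Theory **9**, 1980, 99–105.

*Saint Raymond, J.*: Fonctions séparément analytiques. Annales de l'Institut Fourier **40**, 1990, 79–101.

*Tóth, C.D.*: Axis-Aligned Subdivisions with Low Stabbing Numbers. SIAM Journal on Discrete Mathematics **22**, 2008, 1187–1204.

*Tuza, Z.*: Critical Hypergraphs and Intersecting Set-Pair Systems. Journal of Combinatorial Theory B **39**, 1985, 134–145.
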